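\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}
\title{Stopping Distance, Minimum Distance and EXIT Functions of Check-Hybrid GLDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much of the minimum distance of a generalized low-density parity-check (GLDPC) code can be used by an iterative erasure decoder with maximum a posteriori decoding at the check nodes (CNs). It is first proved that the stopping set enumerator $\Phi$ and the weight enumerator $A$ of every binary linear code satisfy $A(z)\le\Phi(z)\le A(2z)$ for $0\le z\le1/2$, and that $\Phi$ obeys an asymptotically sharp bound in terms of the extrinsic information transfer (EXIT) function. Check-hybrid ensembles of positive rate and variable node degree $q$ are then considered, with transitive local codes (doubly transitive and of minimum distance at least $3$ if $q=2$). For these, the relative minimum distance and stopping distance given by the spectral shapes are both within constant factors of a number $\xi$ determined by one fixed point of density evolution. The constants depend only on $q$ and on the smallest edge fraction of a CN type, and not on the local codes. With high probability, the true relative distances of a random code also equal $\xi$, up to a factor polylogarithmic in $1/\xi$. Examples show that a rare CN type can make the ratio of the two spectral shape distances arbitrarily large.
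\end{abstract}

\section{Introduction}
Generalized low-density parity-check (GLDPC) codes \cite{Tanner} replace the single parity checks of Gallager's codes \cite{Gallager} by arbitrary linear codes. Two distances govern their behavior under worst-case erasures. The minimum distance $d$ measures what an optimal decoder can correct. The stopping distance $d_\Phi\le d$, the size of the smallest nonempty stopping set \cite{Di02}, measures what the iterative decoder can correct when each check node (CN) uses maximum \emph{a posteriori} (MAP) decoding.

For ensembles whose variable nodes (VNs) all have degree $q$ and whose CNs are of several types, Paolini, Flanagan, Chiani and Fossorier \cite{PFCF} expressed the growth rates (\emph{spectral shapes}) of the average weight and stopping set distributions through the local enumerators; see also \cite{FPCF}. The first zeros $\alpha^*$ and $\alpha^*_\Phi$ of these functions are the usual estimates of $d/n$ and $d_\Phi/n$. The formula leaves two questions unanswered. How far below $\alpha^*$ can $\alpha_\Phi^*$ lie? How far above $\alpha^*$ can the true relative distance lie? Evaluating it case by case is of limited help, since the MAP stopping set enumerator of a long local code is rarely available.

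Earlier answers cover particular regimes. The behavior of the spectral shapes at the origin is understood and is related to the stability condition \cite{OVZ,DRU,Tillich}, but it does not locate their zeros. The average weight spectrum for long random local codes was found in \cite{BZ,BMZ}. Guarantees based on the local minimum distance \cite{SS,BMZ} apply to stopping sets as well, but they vanish for local codes of vanishing relative distance. For regular LDPC codes, the actual spectra were compared with their averages in \cite{Rathi}, under conditions to be checked for each ensemble. We know of no earlier comparison of these distances that is uniform over the local codes.

In this paper such a comparison is obtained through the extrinsic information transfer (EXIT) function \cite{AKB}. Let $g(p)$ be the probability that a CN sends an erasure when its inputs are erased with probability $p$. Let $x_*$ be the smallest positive solution of
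\begin{equation}\label{eq:fixed}
x=g(x)^{q-1},
\end{equation}
which is the density evolution equation for a channel that erases every bit, and put $\xi=x_*^{q/(q-1)}$. Suppose that the design rate is positive and that the local codes are transitive (doubly transitive with minimum distance at least $3$ if $q=2$). Theorem~\ref{thm:main} states that
\[
c\,\xi\le\alpha_\Phi^*\le\alpha^*\le C\xi
\]
and that, with probability tending to one,
\[
c\,\xi\le d_\Phi/n\le d/n\le C\xi\log^6(e/\xi).
\]
Here $c$ and $C$ depend only on $q$ and on the smallest edge fraction of a CN type. The same constants thus serve for Hamming, extended BCH and Reed--Muller local codes of every length. For such ensembles, the response of the CNs to random erasures determines the worst-case performance of both decoders, up to the stated factors.

The main tool is a pair of inequalities for the stopping set enumerator of an arbitrary binary linear code (Section~\ref{sec:local}). Section~\ref{sec:exit} derives distance bounds that need no transitivity. Section~\ref{sec:main} proves the main theorem, and determines the exact limit of $\alpha_\Phi^*$ for long doubly transitive local codes. Section~\ref{sec:ex} illustrates the results and the role of their hypotheses.

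\section{Preliminary Definitions}
We use the ensemble $\cM_n$ of \cite{PFCF}. There are $n$ VNs of degree $q\ge2$. A CN of type $t\in I_c$ is a binary linear $(s_t,k_t)$ code with minimum distance $r_t\ge2$ and no identically zero coordinate. A fraction $\rho_t>0$ of the $qn$ CN sockets belongs to type $t$, and we put
\[
\omega=\min_t\rho_t,\qquad \beta=\frac q{q-1}.
\]
A code is drawn by choosing a uniformly random bijection $\pi$ from the VN sockets to the CN sockets. The design rate $R=1-q\sum_t\rho_t(1-k_t/s_t)$ is assumed positive. ``With high probability'' (w.h.p.) refers to $n\to\infty$ with all other parameters fixed. Logarithms are natural, $H$ is entropy, and $h$ is the binary entropy function.

A set of coordinates of a local code is a \emph{local stopping set} if MAP decoding recovers none of them when exactly these are erased. Equivalently, it is a (possibly empty) union of codeword supports \cite{WA}. Let $A^{(t)}(z)$ enumerate the codewords by weight, and let $\Phi^{(t)}(z)$ enumerate the local stopping sets by size. A set of VNs is a \emph{stopping set} if the sockets that it occupies at each CN form a local stopping set. Define
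\[
L(z)=\sum_t\frac{\rho_t}{s_t}\log A^{(t)}(z).
\]
By \cite[Theorem~1]{PFCF}, the weight spectral shape is
\begin{equation}\label{eq:G}
G(\alpha)=(1-q)h(\alpha)+q\min_{z>0}\{L(z)-\alpha\log z\}.
\end{equation}
The minimizer solves $zL'(z)=\alpha$, and $zL'(z)$ is increasing. Replacing $A^{(t)}$ by $\Phi^{(t)}$ gives $L_\Phi$ and the stopping set spectral shape $G_\Phi$. Under bounded distance decoding the local stopping sets are the empty set and all sets of size at least $r_t$, and the spectral shape is denoted by $G_\Psi$.

Put $\alpha^*=\inf\{\alpha>0:G(\alpha)\ge0\}$, and define $\alpha_\Phi^*$ and $\alpha^*_\Psi$ likewise. We have $L'(1)=1/2$ and $G(1/2)=R\log2>0$. Since $G\le G_\Phi$, it follows that $\alpha_\Phi^*\le\alpha^*\le1/2$.

\begin{definition}
For a set $W$ of coordinates of a linear code, let $k(W)$ be the dimension of the subcode supported in $W$, and let $S(W)$ be the union of the supports of its words. Let $W_p$ contain each coordinate independently with probability $p$. The \emph{EXIT function} of coordinate $i$ is
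\[
g_i(p)=\Pr\{i\in S(W_p\cup\{i\})\}.
\]
We write $g^{(t)}$ for its average over the coordinates of type $t$, and
\[
g(p)=\sum_t\rho_tg^{(t)}(p),\qquad\Lambda(p)=\int_0^pg(x)\,\mathrm dx .
\]
\end{definition}

The function $g$ increases from $g(0)=0$ to $g(1)=1$. Since $\frac{\mathrm d}{\mathrm dp}\E k(W_p)=\sum_ig_i(p)$, we have
\begin{equation}\label{eq:Lambda}
\Lambda(p)=\sum_t\frac{\rho_t}{s_t}\,\E k^{(t)}(W_p).
\end{equation}
We will use the elementary bounds
\begin{equation}\label{eq:h}
x\log(1/x)+x(1-x)\le h(x)\le x\log(e/x).
\end{equation}

\begin{lemma}\label{lem:var}
For each $t$, let $X_t$ be a random local codeword of type $t$. Put $\mu=\sum_t(\rho_t/s_t)\E|X_t|$ and $\bar H=\sum_t(\rho_t/s_t)H(X_t)$. Then, for $0<\alpha\le\min\{\mu,1/2\}$,
\[
G(\alpha)\ge(1-q)h(\alpha)+q\alpha\bar H/\mu .
\]
The same holds for $G_\Phi$ and $G_\Psi$ with random local stopping sets.
\end{lemma}
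\begin{IEEEproof}
Jensen's inequality gives $L(z)\ge\bar H+\mu\log z$. Since also $L(z)\ge0$, we get $L(z)\ge(\alpha/\mu)L(z)\ge\alpha\bar H/\mu+\alpha\log z$. Now apply \eqref{eq:G}.
\end{IEEEproof}

\section{Stopping Set Enumerators of Linear Codes}\label{sec:local}
We begin with two lemmas. In the first, the code may have zero coordinates and words of weight one.

\begin{lemma}\label{lem:flat}
A linear code of dimension $k$ satisfies $\Phi(u)\le(1-u)^{-k}$ for $0\le u<1$.
\end{lemma}
\begin{IEEEproof}
For each local stopping set $S$, let $B_S$ index a maximal linearly independent set among the generator matrix columns outside $S$. Then $|B_S|\le k$, and a codeword that vanishes on $B_S$ vanishes everywhere outside $S$. On the event
\[
\{S\subseteq W_u,\ B_S\cap W_u=\emptyset\}
\]
we therefore have $S(W_u)=S$. Hence these events are disjoint. Each has probability at least $u^{|S|}(1-u)^k$, and summing over $S$ proves the claim.
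\end{IEEEproof}

For $Q=2$ and $F=k$, the next lemma is Samorodnitsky's inequality, in the form given in \cite{HSS}; see also \cite{Sam}. We need every real $Q>1$ and include a proof.

\begin{lemma}\label{lem:sam}
Let $Q>1$, and let $p,v\in[0,1]$ satisfy $1-v+vQ=Q^p$. Let $F$ be a set function with $0\le F(W\cup\{i\})-F(W)\le1$ for all $W$ and $i$. Then
\[
\E\,Q^{F(W_v)}\le Q^{\E F(W_p)}.
\]
\end{lemma}
\begin{IEEEproof}
We use induction on the number of coordinates, the case of none being trivial. Let $m_0$ and $m_1$ be the means of $F(W_p)$ given that the last coordinate is absent and present, respectively. Then $\Delta=m_1-m_0\in[0,1]$. By the induction hypothesis,
\[
\E\,Q^{F(W_v)}\le Q^{m_0}(1-v+vQ^\Delta).
\]
The function $\log(1-v+vQ^\Delta)$ is convex in $\Delta$, with values $0$ and $p\log Q$ at the endpoints. So the right side is at most $Q^{m_0+p\Delta}=Q^{\E F(W_p)}$.
\end{IEEEproof}

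\begin{theorem}[Local inequalities]\label{thm:local}
Every binary linear code satisfies
\begin{equation}\label{eq:A2z}
A(z)\le\Phi(z)\le A(2z),\qquad0\le z\le1/2 .
\end{equation}
Moreover, for $0<p<1$ and $\kappa(p)=-\log(1-p)/p$,
\begin{equation}\label{eq:sharp}
\log\Phi\big(e^{-h(p)/p}\big)\le\kappa(p)\,\E k(W_p).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Codeword supports are local stopping sets, so $A\le\Phi$. The local stopping sets contained in $W$ are exactly those of the subcode supported in $W$. Applying Lemma~\ref{lem:flat} to this subcode gives, for $0\le u<1$ and $0\le v\le1$,
\begin{equation}\label{eq:mix}
\Phi(uv)=\E\sum_{S\subseteq W_v}u^{|S|}\le\E\,(1-u)^{-k(W_v)},
\end{equation}
where the sum is over local stopping sets. Counting the codewords supported in $W_v$ gives $\E\,2^{k(W_v)}=A(v)$, a form of Greene's identity \cite{Greene}. The choice $u=1/2$, $v=2z$ now proves \eqref{eq:A2z}.

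For \eqref{eq:sharp}, choose
\[
Q=e^{\kappa(p)},\qquad u=1-\frac1Q,\qquad v=\frac{Q^p-1}{Q-1}.
\]
Then $Q^p=1/(1-p)$ and
\[
uv=(Q^p-1)/Q=p(1-p)^{(1-p)/p}=e^{-h(p)/p}.
\]
Apply Lemma~\ref{lem:sam} with $F=k$ to the right side of \eqref{eq:mix}.
\end{IEEEproof}

It is shown in Section~\ref{sec:main} that the argument of $\Phi$ in \eqref{eq:sharp} cannot be increased, and that the constant $2$ in \eqref{eq:A2z} cannot be lowered below $e\log2\approx1.88$.

\begin{theorem}[Comparison of the spectral shapes]\label{thm:shapes}
Every ensemble satisfies, for $0<\alpha\le1/2$ and $0<p<1$,
\begin{gather}
G(\alpha)\le G_\Phi(\alpha)\le G(\alpha)+q\alpha\log2,\label{eq:GG}\\
G_\Phi(\alpha)\le(1-q)h(\alpha)+q\alpha\frac{h(p)}p+q\kappa(p)\Lambda(p).\label{eq:GE}
\end{gather}
\end{theorem}
\begin{IEEEproof}
The minimizer $z$ in \eqref{eq:G} is at most $1$, so $L_\Phi(z/2)\le L(z)$ by \eqref{eq:A2z}. Using $z/2$ in the formula for $G_\Phi$ gives \eqref{eq:GG}. Using $e^{-h(p)/p}$ instead, together with \eqref{eq:sharp} and \eqref{eq:Lambda}, gives \eqref{eq:GE}.
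\end{IEEEproof}

\section{Distance Bounds from the EXIT Function}\label{sec:exit}
The results of this section hold for arbitrary local codes. Define
\[
\chi(p)=g(p)/p^{1/(q-1)},
\]
so that the positive solutions of \eqref{eq:fixed} are the points where $\chi=1$.

\begin{theorem}[Zeros of the spectral shapes]\label{thm:zeros}
\mbox{}
\begin{enumerate}
\item If $p\le1/2$ and $\chi\le1/13$ on $(0,p]$, then $\alpha_\Phi^*\ge(p/e)^\beta$.
\item If $\chi(p)\ge2e$, then $\alpha^*\le e\,p^\beta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For the first part, let $0<x\le p$ and $\alpha=(x/e)^\beta$. Then $h(x)/x\le\beta^{-1}\log(1/\alpha)$ by \eqref{eq:h}, and
\[
\Lambda(x)\le\frac{x^\beta}{13\beta}=\frac{e^\beta\alpha}{13\beta}.
\]
From \eqref{eq:GE} and \eqref{eq:h} we obtain
\[
G_\Phi(\alpha)\le(q-1)\,\alpha\,\Big[\frac{\kappa(x)e^\beta}{13}-(1-\alpha)\Big].
\]
This is negative, because $\kappa(x)e^\beta/13\le(2\log2)e^2/13<0.79$ and $1-\alpha\ge1-1/(2e)>0.81$.

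For the second part, let $X_t$ be a uniformly random word of the subcode supported in $W_p$. Coordinate $i$ of this word equals one with probability $pg_i(p)/2$. Since its support lies in $W_p$,
\begin{equation}\label{eq:spread}
\Pr\{T\subseteq\operatorname{supp}X_t\}\le p^{|T|}\quad\text{for every set }T.
\end{equation}
In Lemma~\ref{lem:var} we thus have $\mu=pg(p)/2$ and $\bar H\ge\mu\log(1/p)$. The hypothesis says that $\alpha=ep^\beta\le\mu$. Hence
\[
G(\alpha)\ge\alpha\,[q\log(1/p)-(q-1)\log(e/\alpha)]=0,
\]
as required.
\end{IEEEproof}

A nonnegative spectral shape does not by itself show that a typical code has words of that weight. The next theorem supplies them. Its proof uses \eqref{eq:spread} as a spread condition, in the sense of \cite{FKNP}. It then amplifies a weak second moment estimate by concentration, an idea due to Frieze \cite{Frieze}. Concentration yields only approximate codewords, and linearity is used to turn them into an exact one.

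\begin{theorem}[Existence of light codewords]\label{thm:exist}
Let $0<p<1$ and $0<\alpha\le pg(p)/2$. Put
\[
\eta=p^q(e/\alpha)^{q-1},\qquad\varepsilon=\eta+4q\alpha .
\]
If $900\,q\,\varepsilon\log^2(1/\alpha)\le1$, then $d\le3\alpha n$ w.h.p.
\end{theorem}
\begin{IEEEproof}
Since $\alpha\le1/2$, the hypothesis gives $\varepsilon<1/800$.

\emph{Step 1: a distribution on valid patterns.}
Call a set of CN sockets \emph{valid} if it is the support of a local codeword at every CN. Independently at each CN, draw the word $X_t$ of the preceding proof with probability $2\alpha/(pg(p))$, and take the zero word otherwise. The resulting valid set $Y$ has $\E|Y|=q\alpha n$ and $\operatorname{Var}|Y|=O(n)$.

Each local weight is zero with positive probability. At a multiple of $2\pi/q$, its characteristic function therefore either equals $1$ or has modulus less than $1$. By Fourier inversion, $q$ divides $|Y|$ with probability at least $1/q-o(1)$. Hence there is an integer $w=\alpha n+o(n)$ with $\Pr\{|Y|=qw\}\ge1/(2qn)$. Let $\nu$ be the law of $Y$ conditioned on this event. By \eqref{eq:spread},
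\begin{equation}\label{eq:nu}
\nu\{Y:T\subseteq Y\}\le2qn\,p^{|T|}.
\end{equation}

\emph{Step 2: second moment.}
For a word $x$, let $\hat x$ be the set of sockets of the VNs in its support. Then $x$ is a codeword if and only if $\pi(\hat x)$ is valid. Put $Z=\sum_{|x|=w}\nu(\pi(\hat x))$. We use $\binom{qa}{qb}=\binom ab^qe^{O(\log n)}$, valid uniformly for $b\le a\le n$. First,
\begin{equation}\label{eq:EZ}
\E Z=\binom nw\Big/\binom{qn}{qw}\ge(\alpha/e)^{(q-1)w}e^{-o(n)}.
\end{equation}
Let $P(j)$ be the probability that two independent uniform $w$-subsets of an $n$-set share $j$ elements. Let $P_q(j)$ be the probability that two independent uniform $qw$-subsets of a $qn$-set share $qj$ elements. Then $P_q(j)=P(j)^qe^{o(n)}$. Writing $(a)_j$ for the falling factorial and using $(w)_j\ge(w/e)^j$,
\begin{align*}
P(j)&=\binom wj\frac{(w)_j\,(n-w)_{w-j}}{(n)_w}\\
&\ge\binom wj\Big(\frac\alpha e\Big)^j(1-2\alpha)^we^{-o(n)}.
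\end{align*}
If the supports of $x$ and $x'$ share $j$ elements, then $(\pi(\hat x),\pi(\hat x'))$ is uniform among the pairs of $qw$-sets that share $qj$ elements. By \eqref{eq:nu}, two independent samples from $\nu$ form such a pair with probability at most $2qn\binom{qw}{qj}p^{qj}$. Therefore
\begin{align*}
\frac{\E Z^2}{(\E Z)^2}&\le2qn\sum_{j=0}^w\frac{P(j)}{P_q(j)}\binom{qw}{qj}p^{qj}\\
&\le e^{o(n)}(1-2\alpha)^{-(q-1)w}\sum_{j=0}^w\binom wj\eta^j\le e^{\varepsilon w+o(n)}.
\end{align*}
By the Paley--Zygmund inequality, $Z\ge\E Z/2$ with probability at least $e^{-\varepsilon w-o(n)}$. Each term of $Z$ is at most $2qn\,p^{qw}$. On this event, \eqref{eq:EZ} thus gives at least $\eta^{-w}e^{-o(n)}\ge e^{2w}$ codewords of weight $w$. If $\mathcal B$ is the set of bijections with at least $e^{2w}$ such codewords, we have shown that
\begin{equation}\label{eq:B}
\Pr(\mathcal B)\ge e^{-\varepsilon w-o(n)}.
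\end{equation}

\emph{Step 3: transfer to a typical code.}
Let $\mathcal A$ be the set of bijections with $d>2w$. Suppose that $\Pr(\mathcal A)$ is bounded away from zero along a subsequence. Define
\[
D(\pi)=\sup_a\ \min_{\pi'\in\mathcal A}\ \sum_{i:\,\pi(i)\ne\pi'(i)}a_i ,
\]
where $a$ ranges over nonnegative vectors with $\|a\|_2\le1$. Talagrand's inequality for the symmetric group \cite[Theorem~5.1]{Tal} states that $\Pr(\mathcal A)\,\E\,e^{D^2/16}\le1$. With \eqref{eq:B}, it gives for large $n$ some $\pi\in\mathcal B$ with $D(\pi)\le5\sqrt{\varepsilon w}$.

Let $a_i$ be the fraction of the weight-$w$ codewords $x$ of $\pi$ that have $i\in\hat x$. Then $\|a\|_2^2\le\sum_ia_i=qw$. So there is $\pi'\in\mathcal A$ which, on average over these codewords, differs from $\pi$ on at most $m=5\sqrt{q\varepsilon}\,w$ sockets of $\hat x$. For at least half of these codewords, the symmetric difference
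\[
\partial x=\pi(\hat x)\,\triangle\,\pi'(\hat x)
\]
therefore has at most $4m$ elements. As $\varepsilon\ge4q\alpha$, the number of socket sets of size at most $4m$ is at most
\[
\Big(\frac{eqn}{4m}\Big)^{4m}\le\alpha^{-6m}=e^{30\sqrt{q\varepsilon}\,\log(1/\alpha)\,w}\le e^w .
\]
Since $e^w<e^{2w}/2$, two distinct codewords $x,x'$ of $\pi$ have $\partial x=\partial x'$. Their sum $y$ satisfies $\pi'(\hat y)=\pi(\hat y)$, which is a valid set. Thus $y$ is a nonzero codeword of $\pi'$ of weight at most $2w$, contradicting $\pi'\in\mathcal A$. Hence $\Pr(\mathcal A)\to0$.
\end{IEEEproof}

\section{Ensembles with Transitive Local Codes}\label{sec:main}
The bounds of Section~\ref{sec:exit} are close to each other unless $\chi$ stays near $1$ over many scales. Symmetry of the local codes rules this out.

\begin{definition}
An ensemble is \emph{admissible} in either of the following cases:
\begin{enumerate}
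\item $q\ge3$ and every local code has a transitive permutation group;
\item $q=2$ and every local code has a doubly transitive permutation group and minimum distance at least $3$.
\end{enumerate}
We put $\sigma=(q-2)/(q-1)$ in the first case and $\sigma=1$ in the second. We also put $g_0=\omega/200$.
\end{definition}

\begin{lemma}\label{lem:growth}
If the ensemble is admissible and $g(p)\le g_0$, then
\[
\chi(x)\le3\,(x/p)^\sigma\chi(p),\qquad0<x\le p.
\]
\end{lemma}

\begin{lemma}\label{lem:whp}
If the ensemble is admissible and $\alpha<\alpha^*_\Phi$, then $d_\Phi>\alpha n$ w.h.p.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:growth} and~\ref{app:whp}. Lemma~\ref{lem:growth} shows that $\chi(x)\to0$ as $x\to0$. Since $\chi(1)=1$, equation \eqref{eq:fixed} has a smallest positive solution $x_*$, and $\chi\le1$ on $(0,x_*]$.

\begin{theorem}[Equivalence of the distances]\label{thm:main}
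There are constants $c,C>0$, depending only on $q$ and $\omega$, such that every admissible ensemble satisfies, with $\xi=x_*^\beta$,
\begin{equation}\label{eq:main1}
c\,\xi\le\alpha_\Phi^*\le\alpha^*\le C\xi .
\end{equation}
Moreover, a random code from the ensemble satisfies w.h.p.
\begin{equation}\label{eq:main2}
c\,\xi\le\frac{d_\Phi}n\le\frac dn\le C\xi\log^b\frac e\xi,
\end{equation}
where $b=6$ for $q=2$ and $b=4/(q-2)$ for $q\ge3$.
\end{theorem}
\begin{IEEEproof}
Put $p_0=\min\{x_*,g_0^{q-1}\}$. Then $\chi(p_0)\le1$, and so $g(p_0)\le g_0$. By Lemma~\ref{lem:growth} and $\sigma\ge1/2$, we have $\chi\le1/13$ on $(0,p_0/39^2]$. Since $p_0\ge g_0^{q-1}x_*$, Theorem~\ref{thm:zeros} gives
\[
\alpha_\Phi^*\ge(39^2e)^{-\beta}g_0^q\,\xi .
\]
Together with Lemma~\ref{lem:whp}, this proves both lower bounds.

For the upper bounds we may assume that $\xi$ is smaller than any given constant depending on $q$ and $\omega$, because $\alpha^*\le1/2$ and $d\le n$. Let $K\ge1$ and $p=(6eK)^{1/\sigma}x_*$. We claim that
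\begin{equation}\label{eq:claim}
2eKp^{1/(q-1)}\le g_0\quad\Longrightarrow\quad\chi(p)\ge2eK .
\end{equation}
The premise implies $p<1$. If $g(p)>g_0$, the conclusion is immediate. Otherwise Lemma~\ref{lem:growth} gives $1=\chi(x_*)\le3\chi(p)/(6eK)$, which proves the claim.

For $K=1$ the premise holds when $\xi$ is small. Theorem~\ref{thm:zeros} then gives $\alpha^*\le e(6e)^{\beta/\sigma}\xi$, and \eqref{eq:main1} follows.

Next put $\ell=\log(e/\xi)$, $K=(1800\,q\,\ell^2)^{1/(q-1)}$ and $\alpha=eKp^\beta$. Since $2(1+\beta/\sigma)/(q-1)=b$, we have $\alpha=C_1\xi\ell^b$, where $C_1\ge1$ depends only on $q$. For small $\xi$ the premise of \eqref{eq:claim} holds again, so $\alpha\le pg(p)/2$. In Theorem~\ref{thm:exist} we have $\eta=K^{1-q}=1/(1800\,q\,\ell^2)$. For small $\xi$ we also have $4q\alpha\le\eta$ and $0<\log(1/\alpha)\le\ell$. The hypothesis of that theorem is therefore satisfied, and $d\le3\alpha n$ w.h.p.
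\end{IEEEproof}

No attempt has been made to optimize $c$ and $C$. For long doubly transitive local codes of fixed rate, however, \eqref{eq:GE} gives the exact limit, and the logarithmic factor disappears.

\begin{corollary}[Long local codes]\label{cor:long}
Fix $q\ge2$ and $0<\tau<1/q$. Consider a sequence of ensembles with one CN type, whose local codes are doubly transitive, have minimum distance at least $3$, and have length $s\to\infty$ and rate tending to $1-\tau$. Then
\begin{equation}\label{eq:limit}
G_\Phi(\alpha)\to(1-q)h(\alpha)+q\alpha\frac{h(\tau)}\tau,\qquad0<\alpha\le\tau,
\end{equation}
and $\alpha_\Phi^*$ tends to the unique zero $\bar\alpha$ of the right side in $(0,\tau)$. For each $\delta>0$ and all large $s$, w.h.p.
\[
\bar\alpha-\delta\le\frac{d_\Phi}n\le\frac dn\le q^\beta e^{\beta-1}\bar\alpha+\delta .
\]
\end{corollary}
\begin{IEEEproof}
Kudekar \emph{et al.} \cite{KKMPSU} proved that for doubly transitive codes of growing length and limiting rate $1-\tau\in(0,1)$, the EXIT function $g(p)$ tends to $0$ for $p<\tau$ and to $1$ for $p>\tau$. Hence $\Lambda(\tau)\to0$, and \eqref{eq:GE} with $p=\tau$ gives the upper bound in \eqref{eq:limit}, uniformly in $\alpha$.

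For the lower bound, fix $p\in(\tau,1)$ and let $S=S(W_p)$. The set $W_p$ is determined by $S$ and $W_p\setminus S$. A coordinate lies in the latter set with probability $p(1-g(p))=o(1)$. Therefore
\begin{equation}\label{eq:HS}
H(S)\ge s\,h(p)-o(s),\qquad\E|S|=ps-o(s).
\end{equation}
Applying Lemma~\ref{lem:var} and letting $p\downarrow\tau$ proves \eqref{eq:limit}.

As $h(\alpha)/\alpha$ is decreasing, the limit function changes sign exactly once. Since $g(\tau/2)\to0$, Lemma~\ref{lem:growth} and Theorem~\ref{thm:zeros} give $\alpha_\Phi^*\ge(\tau/2e)^\beta$ for large $s$. It follows that $\alpha_\Phi^*\to\bar\alpha$, and Lemma~\ref{lem:whp} gives the bound on $d_\Phi$.

To bound $d$, mark each CN independently with probability $\theta$, where $\theta^{q-1}>1-R$. The number of VNs with only marked neighbors has mean at least $\theta^qn$. The number of parity equations at marked CNs has mean $\theta(1-R)n$, which is smaller. Both have variance $O(n)$. For some marking, these VNs thus support a nonzero codeword of weight at most $\theta(1-R)n+o(n)$. Hence every code has $d/n\le(1-R)^\beta+o(1)$, and $1-R\to q\tau$.

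Finally, write $h(x)/x=\log(1/x)+\psi(x)$, where $\psi\le1$ is decreasing. The equation for $\bar\alpha$ gives
\[
\log(\tau^\beta/\bar\alpha)=\beta\psi(\tau)-\psi(\bar\alpha)\le\beta-1,
\]
so that $(q\tau)^\beta\le q^\beta e^{\beta-1}\bar\alpha$.
\end{IEEEproof}

The right side of \eqref{eq:limit} is the bounded distance expression of \cite[Corollary~6]{BMZ} for local relative distance $\tau$. In this respect, binary Reed--Muller codes under MAP decoding perform like maximum distance separable codes, although their own relative distance tends to zero. For $q=2$ and $R=1/2$ we find $\bar\alpha\approx0.0298$.

We can now justify the sharpness claims of Section~\ref{sec:local}. Estimate \eqref{eq:HS} holds for any $\tau\in(0,1)$ and gives
\[
\liminf\tfrac1s\log\Phi(z)\ge h(\tau)+\tau\log z,
\]
which is positive for $z>e^{-h(\tau)/\tau}$. Since $\E k(W_\tau)=o(s)$, the argument in \eqref{eq:sharp} is the largest possible. Also, Lemma~\ref{lem:sam} with $Q=2$ gives
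\begin{equation}\label{eq:samA}
\log A(2^p-1)\le\log2\cdot\E k(W_p),
\end{equation}
so $\log A(2^\tau-1)=o(s)$. Any constant replacing $2$ in \eqref{eq:A2z} is therefore at least $\lim_{\tau\to0}(2^\tau-1)e^{h(\tau)/\tau}=e\log2$.

\section{Examples}\label{sec:ex}
All three examples have $q=2$.

\begin{example}[Hamming CNs]
For the $(7,4)$ Hamming code, $g(p)=3p^2+4p^3-15p^4+12p^5-3p^6$, which gives $\xi\approx0.104$. This compares with $\alpha^*\approx0.187$ and $\alpha_\Phi^*\approx0.126$.\footnote{Under the definition used here, the local stopping sets of size $4$ are the $7$ codeword supports of that size. In \cite{PFCF} the coefficient is listed as $10$, and the value reported is $0.114$.}

For the Hamming code of length $s$, the weight-$3$ words through a coordinate give $g(p)\ge1-(1-p^2)^{(s-1)/2}$. At most $s^{u-2}/(u-1)!$ words of weight $u$ pass through a coordinate, so $g(p)\le(e^{sp}-1-sp)/s$. Hence $x_*=\Theta(1/s)$, and both $\alpha^*$ and $\alpha_\Phi^*$ are $\Theta(s^{-2})$.

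MAP decoding is essential here. Apply Lemma~\ref{lem:var} to a set that is a uniform triple with probability $\alpha s/3$ and is empty otherwise. This gives $\alpha_\Psi^*\le e^3\binom{s-1}2^{-2}=O(s^{-4})$.
\end{example}

\begin{example}[A rare CN type]
Fix $0<\omega<1/4$. Attach a fraction $\omega$ of the edges to Reed--Muller codes of rate tending to $1-\omega$, and the rest to Reed--Muller codes of rate tending to $3/4$. We show that, for long enough local codes,
\[
\alpha^*\ge0.03,\qquad\alpha_\Phi^*\le\omega^2 .
\]
The dependence on $\omega$ in \eqref{eq:main1} therefore cannot be removed.

By \cite{KKMPSU}, $\Lambda(p)\to\omega(p-\omega)^+$ uniformly for $p\le1/4$. For $z^2\le0.03$, \eqref{eq:samA} then gives
\[
2L(z)\le2\omega(z-\omega\log2)^++o(1)\le\frac{z^2}{2\log2}+o(1).
\]
By \eqref{eq:G} and \eqref{eq:h},
\[
G(z^2)\le2L(z)-z^2(1-z^2)\le-0.24z^2+o(1).
\]
Weights below $(\omega/2e)^2$ are covered by Lemma~\ref{lem:growth} and Theorem~\ref{thm:zeros}, because $g(\omega/2)\to0$. This proves the first bound.

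For the second, apply Lemma~\ref{lem:var} with $S(W_p)$ at the rare CNs and the empty set at the others. Using \eqref{eq:HS} and letting $p\downarrow\omega$, we obtain
\begin{align*}
\liminf G_\Phi(\omega^2)&\ge2\omega h(\omega)-h(\omega^2)\\
&\ge\omega^2(1-2\omega)>0 .
\end{align*}
\end{example}

\begin{example}[Transitivity is not enough for $q=2$]
Arrange $s=8m$ coordinates, $m\ge2$, in $m$ groups of four ordered pairs. The local code requires that the four pair sums in each group be equal, and that the first entries of all pairs have even sum. It has minimum distance $4$, and $R=(1-1/m)/4$. It is transitive, since groups and pairs within a group can be permuted, and two pairs of one group can be reversed together.

With $y=z^2$ and $J=(1+y)^4+16y^2$, we have $A(z)=[J^m+(1-y)^{4m}]/2$. For $0<y\le(160m)^{-1/2}$,
\[
\frac{A(z)}{(1+y)^{4m}}\le\frac{e^{16my^2}+e^{-8my}}2<1 .
\]
Thus $2L(z)<\log(1+y)$, and \eqref{eq:G} gives $G(y/(1+y))<0$. Hence $\alpha^*=\Omega(m^{-1/2})$.

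Now take $y=(\log m)/m$. Consider the sets that contain, in each group, either only complete pairs or exactly one entry of each pair. Their total weight is $J^m$. Those with at least two complete pairs are local stopping sets, and the others carry a fraction $m^{-4+o(1)}$ of the weight. For large $m$,
\[
\Phi(z)\ge J^m(1-m^{-3})>(1+y)^{4m}.
\]
Let $\alpha_1=zL_\Phi'(z)$. If $\alpha_1\le ey$, we use
\[
G_\Phi(\alpha_1)\ge\log(1+y)-\alpha_1\log y-h(\alpha_1)\ge0 .
\]
Otherwise the minimizer for $\alpha=ey$ is smaller than $z$, and $G_\Phi(ey)\ge-ey\log y-h(ey)\ge0$. In both cases $\alpha_\Phi^*\le e(\log m)/m$, so $\alpha^*/\alpha_\Phi^*\to\infty$.
\end{example}

\section{Conclusion}
The MAP stopping set enumerator of a binary linear code has been bounded by its weight enumerator and by its EXIT function. For admissible check-hybrid ensembles with given $q$ and $\omega$, one fixed point of density evolution then determines both spectral shape distances up to constant factors. It also determines the true distances of a random code up to a polylogarithmic factor. A small fraction of weak CNs, on the other hand, can destroy $\alpha_\Phi^*$ while leaving $\alpha^*$ bounded away from zero. Whether the logarithmic factor in \eqref{eq:main2} can always be removed is left open, as is the best constant in \eqref{eq:A2z}.

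\appendices
\section{Growth of the EXIT Function}\label{app:growth}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:growth}]
Fix a type $t$ and write $f=g^{(t)}$, so that $f(p)\le1/200$. By transitivity, $f(x)$ is the mean under $W_x$ of the increasing Boolean function $F(W)=\mathbf 1\{1\in S(W\cup\{1\})\}$ of the other $N=s_t-1$ coordinates.

Let $\hat F(T)$ be its coefficients in the orthonormal $x$-biased Fourier basis. Parseval's identity and the Margulis--Russo formula \cite[Ch.~8]{OD} give
\begin{gather*}
\sum_{T\ne\emptyset}\hat F(T)^2=f(1-f),\qquad\sum_j\hat F(\{j\})=\sqrt{x(1-x)}\,f',\\
\sum_T|T|\,\hat F(T)^2=x(1-x)f' .
\end{gather*}
In particular $xf'\ge f(1-f)$, as in \cite{MS}. Thus $f/(x(1-f))$ is nondecreasing, and for $x\le p$,
\begin{equation}\label{eq:lin}
f(x)\le2\,\frac xp\,f(p)\le\frac x{100p}.
\end{equation}
Averaging the first inequality over $t$ proves the lemma for $q\ge3$.

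Let $q=2$. By double transitivity the $N$ coefficients $\hat F(\{j\})$ are equal, so their squares sum to $x(1-x)f'^2/N$. All other nonempty $T$ have $|T|\ge2$. Hence
\[
xf'+xf'^2/N\ge2f(1-f).
\]
In terms of $\lambda=xf'/f$, this reads $\lambda+\lambda^2f/(Nx)\ge2(1-f)$. Since $r_t\ge3$, $F(W)=1$ requires $|W|\ge2$. So $f\le(Nx)^2/2$, and $f/(Nx)\le\sqrt{f/2}$. If $\lambda\le2$, we conclude that
\[
\lambda\ge2-2f-4\sqrt{f/2}\ge2-5\sqrt f,
\]
and the last bound is trivial if $\lambda>2$. Integrating, and using \eqref{eq:lin},
\[
\log\frac{f(p)}{f(x)}\ge2\log\frac px-5\int_0^p\sqrt{\frac u{100p}}\,\frac{\mathrm du}u=2\log\frac px-1 .
\]
Thus $f(x)\le e(x/p)^2f(p)$. Averaging over $t$ completes the proof.
\end{IEEEproof}

\section{From the Spectral Shape to the Stopping Distance}\label{app:whp}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:whp}]
This is the standard first moment argument \cite{Gallager,OVZ}. For every $z>0$, the expected number $N_w$ of stopping sets of size $w$ satisfies
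\[
N_w\le\binom nw\binom{qn}{qw}^{-1}z^{-qw}e^{qnL_\Phi(z)}.
\]
Let $r=\min_tr_t$. There is a constant $B$, depending on the ensemble, with $qL_\Phi(z)\le Bz^r$ for $z\le1$. Taking $z=(w/n)^{1/r}$ and using $\binom{qn}{qw}\ge\binom nw^q$ gives
\[
N_w\le\big[e^B(w/n)^{q-1-q/r}\big]^w .
\]
Admissibility implies $q-1-q/r>0$. Choose $\alpha_0>0$ so that the bracket is at most $1/2$ for $w\le\alpha_0n$. By dominated convergence, $\sum_{1\le w\le\alpha_0n}N_w\to0$.

For $\alpha_0n\le w\le\alpha n$, the optimal $z$ gives $N_w\le(qn+1)e^{nG_\Phi(w/n)}$. The function $G_\Phi$ is continuous and negative on $[\alpha_0,\alpha]$, so these terms also sum to $o(1)$. Markov's inequality completes the proof.
\end{IEEEproof}

\end{document}
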